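\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\z}{\bm{z}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tri}{\mathrm{tri}}
\newcommand{\fbar}{\overline{f}_{\mathrm{DNN}}}

\title{Minimax Estimation and Subsampling Inference with\\ Arbitrarily Over-parameterized Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

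\begin{document}
\maketitle

\begin{abstract}
Averaging deep neural networks (DNN) over subsamples is useful only when the bias of each network is small. We bound this bias in the over-parameterized regime, where each network fits its noisy real-valued responses exactly and is inconsistent. The estimator is the typical least squares solution, i.e., the Gaussian initialization conditioned on zero training error. The network is a fully connected ReLU network in which a few layers have unlimited width and the others are narrow. Our main result is an oracle inequality that does not depend on the size of the wide layers. It implies that the squared bias is at most of minimax order, up to logarithms, for every degree of smoothness and for compositional regression functions. Consequently, (a) the subagged estimator converges at a rate free of the curse of dimensionality; (b) averaging over nested subsamples attains the minimax rate, up to logarithms, without a penalty or a model for the errors; and (c) the spread of the subsample predictions gives confidence and prediction intervals with asymptotically exact conditional coverage at most points.
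\end{abstract}

\section{Introduction}\label{Sec:Intro}
Deep Neural Networks (DNN) are now a standard tool for estimating a regression function $f(\x)=\E(Y|\X=\x)$. Their accuracy is well understood when they have fewer parameters than observations. \cite{farrell2021deep} gave non-asymptotic error bounds in this regime, and \cite{schmidt2020} and \cite{kohler2021} showed that least squares over a network of suitable size escapes the curse of dimensionality when $f$ has a compositional structure. The networks used in practice are often much larger than this, and are trained until they reproduce the data.

To attach confidence and prediction intervals to a DNN, \cite{wu2024} applied the scalable subsampling of \cite{politis2024}: one network is fitted on each block of $b$ observations, and the fits are averaged. This `subagging' reduces the variance and leaves the bias unchanged. Their analysis therefore rests on the assumption that
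\begin{equation}\label{Eq:assumed}
\text{bias}=O(b^{-\Lambda/2})\quad\text{with}\quad \Lambda>\frac{\xi}{\xi+d};
\end{equation}
here, $\xi$ is the smoothness of $f$ and $d$ is the dimension of $\X$. The intervals of \cite{meng2025} also need a condition on the bias. \cite{wu2024} suggested that (\ref{Eq:assumed}) should be plausible for very large networks, although such networks may be inconsistent, and they left open whether subsampling works in the over-parameterized regime.

Positive results are available for estimators that are linear in the responses. \cite{mucke2022} and \cite{lin2023} studied averages of linear and kernel interpolators. \cite{belkin2019} and \cite{haas2023} designed singular kernels and spiky activation functions for which interpolation is consistent. Linear methods, however, cannot adapt to an unknown composition, which is the main statistical reason to use a DNN.

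An over-parameterized network has many least squares solutions, so one must say which of them is meant. We take a typical one, obtained by conditioning the random initialization on zero training error. This rule was studied empirically by \cite{valle2019} and \cite{chiang2023}, and analyzed for noise-free labels by \cite{buzaglo2024}. The work closest to ours is that of \cite{harel2024}, on networks with binary weights and binary labels. They proved that the test error approaches $2\varepsilon(1-\varepsilon)$ when the labels of a teacher network are flipped independently with probability $\varepsilon$. Their remainder grows with the number of neurons, which must be smaller than the sample size. More recently, \cite{madhow2026} gave a risk bound with a non-zero floor for regression with corrupted labels. On the empirical side, \cite{nakkiran2020} observed that interpolating classifiers behave like samplers from the conditional law of the label, and conjectured that this is a general phenomenon.

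In this paper, we prove a quantitative form of this sampling property for real-valued regression, with no upper limit on the number of parameters or neurons. The prediction of a typical interpolating network at a new point has nearly the law of a new response at that point. For H\"older regression functions and smooth error densities, this yields
\[
\|\text{bias}\|_{L_2(\X)}^2\le C\,b^{-\frac{2\xi}{2\xi+d}}\log^3 b ,
\]
however wide the wide layers are. Thus, the $L_2$ version of (\ref{Eq:assumed}) holds for all $\xi$ and $d$. For compositional functions, $d$ is replaced by the dimension of the hardest component. Averaging over nested subsamples turns this bias bound into a nearly minimax mean squared error (MSE). To our knowledge, these are the first minimax rates for averages of noise-interpolating ReLU networks outside the kernel regime. Bayesian deep models are known to achieve such rates when the noise is written into the likelihood---see e.g. \cite{finocchio2023}. Our procedure treats the data as if there were no noise.

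Two limitations should be stated at the outset. We do not claim that gradient descent finds a typical solution, or that one can be drawn efficiently. Also, our bounds are averaged over the point of interest and are not uniform in it.

Section \ref{Sec:DNN} defines the network and the estimator, and Section \ref{Sec:SS} describes two subsampling schemes. Estimation and confidence intervals are treated in Section \ref{Sec:Est}, and prediction intervals in Section \ref{Sec:Pred}. Section \ref{Sec:Con} concludes. The theorems are proved in Appendix A, and the main lemma in Appendix B.

As for notation, $\mu$ is the law of $\X$, $\|g\|^2_{L_2(\X)}=\int g^2d\mu$, and $P_{\x}$ is the law of $Y$ given $\X=\x$. We write $\KL$ for the Kullback--Leibler divergence, $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, and $\dH^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities
\[
\TV\le\dH,\qquad \dH^2\le\min(2\TV,\KL),\qquad \dH^2(P^{\otimes q},Q^{\otimes q})\le q\,\dH^2(P,Q).
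\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Over-parameterized fully connected deep neural network}\label{Sec:DNN}
Let $\sigma(t)=\max(t,0)$. A network with $L$ hidden layers of widths $H_1,\ldots,H_L$ computes
\[
\bm u_0=\x,\qquad \bm u_l=\sigma(\bm W_{l-1}\bm u_{l-1}+\bm v_{l-1})\quad(1\le l\le L),\qquad f_\theta(\x)=\bm W_L\bm u_L+\bm v_L;
\]
here, $H_0=d$ and $\theta$ collects all weights and intercepts. Under the initialization law $\Pi$, all parameters are independent. The entries of $\bm W_l$ are $N(0,2/H_l)$, as in \cite{he2015}, and the intercepts are $N(0,1)$. We consider the widths
\begin{equation}\label{Eq:arch}
(H_1,\ldots,H_L)=(H,\;D_1,\ldots,D_k,\;H,\ldots,H),\qquad D:=\min_jD_j .
\end{equation}
The $k$ wide layers are subject to a lower bound only. Networks that combine wide and narrow layers are known as bottleneck networks; see \cite{agrawal2020}.

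Fix a design $\mathbf{x}=(\x_1,\ldots,\x_m)$. Let $Q_{\mathbf x}$ be the law of the vector $(f_\theta(\x_1),\ldots,f_\theta(\x_m))$ under $\Pi$, and let $\Pi(\cdot|\mathbf x,\mathbf y)$ be the conditional law of $\theta$ given that this vector equals $\mathbf y$. Our results hold for any jointly measurable version. The \textit{random interpolator} of $m$ observations is
\begin{equation}\label{Eq:RI}
\widehat f_m=f_{\widehat\theta},\qquad \widehat\theta\sim\Pi(\cdot\,|\,\X_1,\ldots,\X_m,Y_1,\ldots,Y_m).
\end{equation}
Informally, we redraw the initialization until the training error is below a tolerance, and let the tolerance tend to zero. Lemma \ref{Lem:main} below shows that the law of the responses is absolutely continuous with respect to $Q_{\mathbf x}$, except for designs of probability $O(1/m)$. Outside this exception, (\ref{Eq:RI}) does not depend on the version and has zero training error, almost surely.

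The responses will lie in $[-M,M]$. After training, we apply the truncation $T(y)=\max\{-M,\min(y,M)\}$ to each prediction.

\section{Scalable subsampling}\label{Sec:SS}
Given $n$ observations, we form subsamples $B_1,\ldots,B_q$ in one of two ways:
\begin{itemize}
\item \textit{Disjoint subsamples.} As in \cite{politis2024}, $B_j$ is the $j$-th block of $b$ consecutive observations, and $q=\lfloor n/b\rfloor$. In this case we set $m=b$.
\item \textit{Nested subsamples.} $B_j$ consists of the first $\nu_j$ observations, where $\nu_1,\ldots,\nu_q$ are drawn independently and uniformly from $\{\lfloor n/2\rfloor,\ldots,n-1\}$. Here $q$ is arbitrary, and we set $m=n$.
\end{itemize}
In both cases the architecture is chosen according to $m$. We draw a random interpolator $\widehat f^{(j)}$ of each $B_j$, independently given the subsamples, and define the subagging estimator
\[
\fbar(\x)=\frac1q\sum_{j=1}^q\widehat Y_j(\x),\qquad \widehat Y_j(\x)=T\big(\widehat f^{(j)}(\x)\big).
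\]

Let $\widehat P_{m,\x}$ be the unconditional law of $\widehat f_m(\x)$. For disjoint subsamples, the values $\widehat f^{(j)}(\x)$ are i.i.d.\ from $\widehat P_{m,\x}$. For nested subsamples they are i.i.d.\ given the data, and we denote their conditional law by $\widetilde P_{m,\x}$. If these laws are close to $P_{\x}$, the $q$ predictions can be used as $q$ replicates of the response at $\x$. All the inference below rests on this observation.

\section{Estimation inference with over-parameterized DNN}\label{Sec:Est}
We make the following assumptions, in which $M,K,A\ge1$ are constants:
\begin{itemize}
\item A1: The data are i.i.d.\ copies of $(\X,Y)\in[-1,1]^d\times[-M,M]$, and $P_{\x}$ has a density $p(y|\x)\le K$.
\item A2: $\PP(\|\X_1-\X_2\|_\infty\le t)\le Kt$ for all $t>0$.
\item A3: The widths are as in (\ref{Eq:arch}), with $1\le k\le A$, $m^{1/A}\le H\le m$ and $L\le m$.
\end{itemize}
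A1 allows skewed and heteroscedastic errors. A2 only limits near ties in the design; it holds if one coordinate of $\X$ has a bounded density. For a function $g$ on $\R^{d+1}$, put
\[
e_g(\x)=\int_{-2M}^{2M}\Big(g(\x,y)-\sqrt{p(y|\x)}\Big)^2dy .
\]

\begin{Theorem}\label{Thm:oracle}
Assume A1 to A3. There is a constant $C$, depending only on $(d,M,K,A)$, with the following property. Suppose that $m\ge C$, $L\ge C$ and $D\ge m^C$. Let $g$ be any ReLU network on $\R^{d+1}$ with at most $A$ hidden layers, widths at most $N$, where $1\le N\le H/(C\log m)$, and parameters bounded by $m^A$. Define
\begin{equation}\label{Eq:rho}
\rho_m=C\log m\left\{\int e_g\,d\mu+\frac{N^2\log^2m+HL\,m^{C/L}}{m}\right\}.
\end{equation}
Then
\[
\int\dH^2(\widehat P_{m,\x},P_{\x})\,d\mu(\x)\le\rho_m
\qquad\text{and}\qquad
\E\int\dH^2(\widetilde P_{m,\x},P_{\x})\,d\mu(\x)\le\rho_m .
\]
\end{Theorem}

The network $g$ is used only in the analysis. The widths $D_1,\ldots,D_k$ do not appear in (\ref{Eq:rho}), so the bound is the same for any further amount of over-parameterization. Depth improves the bound until $L$ reaches the order $\log m$.

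The theorem follows from the next lemma. It says that an untrained network generates the observed responses with nearly the likelihood of the true model.

\begin{Lemma}\label{Lem:main}
Under the conditions of Theorem \ref{Thm:oracle}, let $\x_1,\ldots,\x_m\in[-1,1]^d$ satisfy $\|\x_i-\x_j\|_\infty\ge m^{-3}$ for $i\ne j$. Then
\[
\KL\Big(\bigotimes_{i=1}^mP_{\x_i}\,\Big\|\,Q_{\mathbf x}\Big)\le C\log m\Big\{\sum_{i=1}^me_g(\x_i)+N^2\log^2m+HL\,m^{C/L}\Big\}.
\]
\end{Lemma}

\begin{Remark}[Idea of the proof]
As in \cite{buzaglo2024} and \cite{harel2024}, we plant a small network in the narrow layers and switch off their other neurons. Doing this in a wide layer would cost a log-probability of order $D$, so we leave the wide layers in a typical state. The first layer shrinks the inputs to a tiny patch. On that patch, a random wide layer is an affine map plus a small rough remainder. The affine part transmits $\x$. The remainder contains an independent Gaussian component at each design point, and magnifying it modulo one produces almost exactly uniform variables. The planted network then uses these variables to perform rejection sampling from a density proportional to $g^2(\x,\cdot)$.
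\end{Remark}

\subsection{Bias order and error of the subagging DNN estimator}
We say that a function on a box has \textit{exponent} $\gamma>0$ if there is a constant $A'$ with the following property. For every integer $N\ge2$, some ReLU network with at most $A'$ hidden layers, widths at most $A'N$ and parameters bounded by $N^{A'}$ approximates the function uniformly within $A'N^{-2\gamma}$.
\begin{itemize}
\item A4: The function $\sqrt{p(y|\x)}$ has exponent $\gamma$ on $[-1,1]^d\times[-2M,2M]$.
\end{itemize}

\begin{Example}[Smooth and compositional regression]\label{Ex:models}
The approximation theorem of \cite{fan2024} states that a function of $t$ variables with H\"older smoothness $\xi$ has exponent $\xi/t$. It also states that a fixed hierarchical composition of such functions, with orders $\xi_j\ge1$ and dimensions $t_j$, has exponent $\min_j\xi_j/t_j$. For instance, additive and single-index functions with links of smoothness $\xi\ge1$ have exponent $\xi$ in every dimension.

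Now let $Y=f(\X)+\epsilon$, where $f$ has exponent $\gamma$ and $\epsilon$ is bounded, centered and independent of $\X$. Suppose that the root density $\sqrt{p_\epsilon}$ has H\"older smoothness $\max(1,\gamma)$ on $\R$. Composing the two approximating networks shows that $\sqrt{p_\epsilon}(y-f(\x))$ has exponent $\gamma$, so A4 holds.
\end{Example}

\begin{Theorem}\label{Thm:rates}
Assume A1 to A4, and put $\Lambda=2\gamma/(2\gamma+1)$. Let $L=\lceil\log m\rceil$ and
\begin{equation}\label{Eq:window}
m^{\frac1{4\gamma+2}}\log^2m\le H\le m^{\frac1{2\gamma+1}} .
\end{equation}
There is a constant $C$, depending only on the constants in the assumptions, such that the following hold for $m\ge C$ and $D\ge m^C$. The bounds of Theorem \ref{Thm:oracle} are valid with $\rho_m=Cm^{-\Lambda}\log^3m$, and:
\begin{itemize}
\item[(a)] A single network satisfies
\[
\big\|\E\,T(\widehat f_m)-f\big\|^2_{L_2(\X)}\le Cm^{-\Lambda}\log^3m,
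\]
while $\E\|T(\widehat f_m)-f\|^2_{L_2(\X)}\to\E\,\mathrm{Var}(Y|\X)>0$ as $m\to\infty$.
\item[(b)] For disjoint subsamples of size $b=\lfloor n^{1/(1+\Lambda)}\rfloor$,
\[
\E\|\fbar-f\|^2_{L_2(\X)}\le Cn^{-\frac{2\gamma}{4\gamma+1}}\log^3n .
\]
\item[(c)] For $q\ge n^\Lambda$ nested subsamples,
\[
\E\|\fbar-f\|^2_{L_2(\X)}\le Cn^{-\frac{2\gamma}{2\gamma+1}}\log^3n .
\]
\end{itemize}
\end{Theorem}

By part (a), each network is inconsistent, but asymptotically all of its error is variance. For a H\"older ball we have $\gamma=\xi/d$, so $\Lambda=2\xi/(2\xi+d)>\xi/(\xi+d)$, as required in (\ref{Eq:assumed}). Part (c) is then the minimax rate of \cite{stone1982} up to the logarithm. That lower bound applies to the errors of Example \ref{Ex:models} by the Hellinger form of Assouad's lemma \citep[Chapter 2]{tsybakov2009}, because a shift of size $t$ moves the error law by $O(t)$ in $\dH$. The bound in (b) is slower than minimax, but each network sees only a small fraction of the data.

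\begin{Remark}[Adaptation]
The range (\ref{Eq:window}) is wide, so one value of $H$ serves an interval of exponents. The choice can also be avoided. Take $k=1$ and $D\ge m^{\log m}$, and draw $H$ uniformly from $\{2,4,\ldots,2^{\lfloor\log_2m\rfloor}\}$ as part of $\theta$, before conditioning. Mixing adds at most $\log\log_2m$ to the bound of Lemma \ref{Lem:main}, and the arguments of Appendix A apply to any initialization law. Hence Theorem \ref{Thm:rates}(a) and (c) hold for every $\gamma$ with one procedure, taking $q=n$ in (c).
\end{Remark}

\begin{Remark}[The role of the narrow layers]
If all hidden widths tend to infinity, $f_\theta$ becomes a Gaussian process \citep{matthews2018}. Its conditional mean given $n$ observations lies in an $n$-dimensional space determined by the design. Following \cite{barron1993}, let $\mu$ be uniform and consider $2n$ orthogonal functions $c\,n^{-\xi/d}\cos(\pi\bm j^T\x)$ with positive integer frequencies $\|\bm j\|_\infty\le Cn^{1/d}$. Any $n$-dimensional space misses at least half of their average squared norm. These are single-index functions with $\xi$-smooth links, so the conditional mean has worst-case MSE at least $cn^{-2\xi/d}$ on that class. For $\xi\ge1$, Theorem \ref{Thm:rates}(c) gives $n^{-2\xi/(2\xi+1)}\log^3n$ in every dimension.
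\end{Remark}

\subsection{Confidence intervals}
We use the simplest pivotal Confidence Interval (CI) of \cite{wu2024}:
\[
\mathrm{CI}(\x)=\fbar(\x)\pm z_{1-\delta/2}\frac{\widehat s(\x)}{\sqrt q},\qquad
\widehat s^{\,2}(\x)=\frac1q\sum_{j=1}^q\big(\widehat Y_j(\x)-\fbar(\x)\big)^2;
\]
here, $z_{1-\delta/2}$ is a standard normal quantile.

\begin{Theorem}\label{Thm:CI}
Under the conditions of Theorem \ref{Thm:oracle}, for either subsampling scheme,
\begin{equation}\label{Eq:replicates}
\int\TV\Big(\mathrm{Law}\big(\widehat Y_1(\x),\ldots,\widehat Y_q(\x)\big),\,P_{\x}^{\otimes q}\Big)d\mu(\x)\le\sqrt{q\rho_m}.
\end{equation}
In particular, if the law of $(\X,Y)$ is fixed, $q\to\infty$ and $q\rho_m\to0$, then
\[
\int\big|\PP\big(f(\x)\in\mathrm{CI}(\x)\big)-(1-\delta)\big|\,d\mu(\x)\to0 .
\]
\end{Theorem}

Thus, the coverage is asymptotically exact outside a set of points of vanishing probability, and no bias correction is needed. In the setting of Theorem \ref{Thm:rates}, disjoint blocks of size $b=\lfloor n^\beta\rfloor$ qualify whenever $1/(1+\Lambda)<\beta<1$. Nested subsamples qualify with $q=\lceil n^\Lambda/\log^4n\rceil$. Since $\widehat s\le M$, the length is then $O(n^{-\gamma/(2\gamma+1)}\log^2n)$, which is the minimax estimation rate up to the logarithm. By (\ref{Eq:replicates}), procedures for the variance or the quantiles of $P_{\x}$ transfer from i.i.d.\ replicates in the same way.

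\section{Predictive inference with over-parameterized DNN}\label{Sec:Pred}
Let $(\X_0,Y_0)$ be a new observation. A Prediction Interval (PI) built from pooled residuals has correct conditional coverage in general only if the error law does not depend on $\x$. In our setting, residuals are unnecessary. Let $\widehat Y_{(1)}(\x)\le\cdots\le\widehat Y_{(q)}(\x)$ be the ordered predictions, fix an integer $1\le j\le q/2$, and set
\[
\mathrm{PI}(\x)=\big[\widehat Y_{(j)}(\x),\ \widehat Y_{(q+1-j)}(\x)\big].
\]

\begin{Theorem}\label{Thm:PI}
Under the conditions of Theorem \ref{Thm:oracle}, for either subsampling scheme and every $q\ge2$,
\[
\int\Big|\PP\big(Y_0\in\mathrm{PI}(\x)\,\big|\,\X_0=\x\big)-\Big(1-\frac{2j}{q+1}\Big)\Big|^2d\mu(\x)\le\rho_m .
\]
\end{Theorem}

This is the naive quantile interval that \cite{wu2024} found too wide as a CI for $f(\x)$. For random interpolators it is a valid PI for $Y_0$, without an additive model and without homoscedasticity.

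\section{Conclusions}\label{Sec:Con}
We have shown that subsampling inference works for typical interpolating ReLU networks with arbitrarily many parameters. The bias condition that is usually assumed holds in $L_2$, with the minimax exponent. Averaging then removes the variance caused by overfitting, and that same variance supplies the confidence and prediction intervals. It remains open whether the bounds hold uniformly in $\x$, and whether they extend to the solutions selected by gradient descent.

\appendix
\section*{\textsc{Appendix A: Proofs of the theorems}}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{Thm:oracle}}}]
Let $\mathcal G$ be the event that the design $\mathbf X=(\X_1,\ldots,\X_m)$ is separated as in Lemma \ref{Lem:main}. By A2, $\PP(\mathcal G^c)\le K/m\le1/2$. Put
\[
\mathcal K=\E\Big[1_{\mathcal G}\,\KL\Big(\bigotimes_iP_{\X_i}\,\Big\|\,Q_{\mathbf X}\Big)\Big].
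\]
By the lemma, it suffices to bound both quantities in the theorem by $C(\mathcal K+1)/m$.

The first bound is a change of measure of PAC-Bayes type; related arguments for interpolating classifiers appear in \cite{manoj2023} and \cite{harel2024}. Let $\PP$ denote the actual joint law of the data and $\widehat\theta$. Let $\mathbb Q$ be the law under which $\theta\sim\Pi$, the $\X_i$ are i.i.d.\ from $\mu$ independently of $\theta$, and $Y_i=f_\theta(\X_i)$. The two laws have the same design distribution and the same conditional distribution of the parameter given the data. Hence
\[
\KL\big(\PP(\cdot|\mathcal G)\,\|\,\mathbb Q\big)=\log\frac1{\PP(\mathcal G)}+\frac{\mathcal K}{\PP(\mathcal G)}\le1+2\mathcal K .
\]
For a measurable function $\phi$ with $|\phi|\le1/2$, define
\[
\Phi=\sum_{i=1}^m\phi(\X_i,Y_i)-m\log\int e^{\phi(\x,f_\theta(\x))}d\mu(\x).
\]
Conditioning on $\theta$ gives $\E_{\mathbb Q}e^\Phi=1$. The Donsker--Varadhan inequality therefore gives $\E_{\PP}(\Phi|\mathcal G)\le1+2\mathcal K$. Since $|\Phi|\le m$, we get $\E_{\PP}\Phi\le1+2\mathcal K+K$.

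Let $u$ and $\widehat u$ be the densities of $\mu(d\x)P_{\x}(dy)$ and $\mu(d\x)\widehat P_{m,\x}(dy)$ with respect to their sum. Take $\phi=(u-\widehat u)/\{2(u+\widehat u)\}$, which is non-random. Using $\log t\le t-1$ and $e^\phi-1\le\phi+\phi^2$, we find
\[
\frac{\E_{\PP}\Phi}m\ge\int\phi\,(u-\widehat u)-\int\phi^2\,\widehat u\ge\frac14\int\frac{(u-\widehat u)^2}{u+\widehat u}\ge\frac14\int\dH^2(\widehat P_{m,\x},P_{\x})\,d\mu(\x).
\]
This proves the first bound.

The second bound uses the chain rule as in \cite{barron1987} and \cite{yang1999}. Let $P^{[j]}_{\x}$ be the conditional law, given the data, of the value at $\x$ of a random interpolator of the first $j$ observations. The architecture is the same for all $j$. Then $P^{[j]}_{\X_{j+1}}$ is the conditional law under $Q_{\mathbf X}$ of coordinate $j+1$ given the first $j$ coordinates, so
\[
\mathcal K=\sum_{j=0}^{m-1}\E\Big[1_{\mathcal G}\,\KL\big(P_{\X_{j+1}}\|P^{[j]}_{\X_{j+1}}\big)\Big].
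\]
We have $\dH^2\le\min(\KL,2)$, and $\X_{j+1}$ is independent of the first $j$ observations. Hence
\[
\sum_{j=0}^{m-1}\E\int\dH^2(P^{[j]}_{\x},P_{\x})\,d\mu(\x)\le\mathcal K+2K .
\]
The law $\widetilde P_{m,\x}$ is the average of at least $m/2$ of the laws $P^{[j]}_{\x}$. Convexity of $\dH^2$ completes the proof.
\end{proof}

The remaining proofs treat both schemes together. Let $\mathcal F$ be the trivial $\sigma$-field for disjoint subsamples, and the $\sigma$-field of the data for nested subsamples. Given $\mathcal F$, the variables $\widehat Y_j(\x)$ are i.i.d.\ with some law $P^*_{\x}$. Truncation leaves $P_{\x}$ unchanged and cannot increase $\dH$, so
\begin{equation}\label{Eq:star}
\E\int\dH^2(P^*_{\x},P_{\x})\,d\mu(\x)\le\rho_m .
\end{equation}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{Thm:rates}}}]
Take $g$ from A4 with the integer $\lceil m^{1/(4\gamma+2)}\rceil$, enlarging $A$ if necessary. By (\ref{Eq:window}), $g$ is admissible in Theorem \ref{Thm:oracle} for large $m$. Each of $\int e_gd\mu$, $N^2/m$ and $H/m$ is $O(m^{-\Lambda})$, and $m^{C/L}\le e^C$. This gives the stated $\rho_m$.

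The means of $P^*_{\x}$ and $P_{\x}$ differ by at most $2M\dH(P^*_{\x},P_{\x})$. With (\ref{Eq:star}) for a single block, this proves the bias bound in (a). The integrals of $(y-f(\x))^2$ under the two laws differ by at most $4M^2\dH(P^*_{\x},P_{\x})$, which proves the limit in (a). Finally, the bias--variance decomposition given $\mathcal F$ yields
\[
\E\|\fbar-f\|^2_{L_2(\X)}\le4M^2\rho_m+M^2/q .
\]
Substituting the values of $m$ and $q$ gives (b) and (c).
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{Thm:CI}}}]
By convexity, the integrand in (\ref{Eq:replicates}) is at most
\[
\E\,\TV\big((P^*_{\x})^{\otimes q},P_{\x}^{\otimes q}\big)\le\sqrt q\;\E\,\dH(P^*_{\x},P_{\x}).
\]
Now (\ref{Eq:replicates}) follows from (\ref{Eq:star}) and the Cauchy--Schwarz inequality. Each $P_{\x}$ has bounded support, mean $f(\x)$ and positive variance. By the central limit theorem and Slutsky's lemma, the interval computed from $q$ i.i.d.\ draws from $P_{\x}$ has coverage tending to $1-\delta$. Dominated convergence and (\ref{Eq:replicates}) give the claim.
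\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{Thm:PI}}}]
Condition on $\mathcal F$, and let $Y^*$ be a further independent draw from $P^*_{\x}$. Break ties at random. The rank of $Y^*$ among the $q+1$ draws is then uniform. So $Y^*$ lies in $\mathrm{PI}(\x)$ with probability at least $1-2j/(q+1)$, and in its interior with probability at most that number. Replacing $Y^*$ by $Y_0$ changes each probability by at most $\dH(P^*_{\x},P_{\x})$. For $Y_0$ the two probabilities coincide, because $Y_0$ has a density. Taking expectations, squaring and using (\ref{Eq:star}) finishes the proof.
\end{proof}

\section*{\textsc{Appendix B: Proof of Lemma \ref{Lem:main}}}
\setcounter{section}{2}\setcounter{Lemma}{0}
Throughout, $m$ is sufficiently large and the separated design is fixed. Constants depend only on $(d,M,K,A)$ and on exponents already chosen. The network $g$ is $m^C$-Lipschitz. We can therefore choose $\kappa=m^{-c_0}$, with a constant $c_0\ge1$, such that
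\begin{equation}\label{Eq:kappa}
\|\x-\x'\|_\infty\le2\kappa^{1/16}\quad\Longrightarrow\quad\sup_y|g(\x,y)-g(\x',y)|\le1/m .
\end{equation}
Put $\eta=\kappa^2m^{-7}$ and $r=\lceil16MK\log m\rceil$. We require $D\ge\kappa^{-6}m^{29}$.

We first describe layer $k+2$, which is the first narrow layer after the wide ones.

\begin{Lemma}\label{Lem:wide}
The joint law under $\Pi$ of the values of layer $k+2$ at $\x_1,\ldots,\x_m$ can be realized as follows. There are i.i.d.\ standard normal variables $\zeta_{it}$, $i\le m$, $t\le3r$. Independently of them, there are variables $\widetilde\x_i$, $w_{it}$ and an event $\mathcal E_1$ of probability at least $e^{-CH}$. On $\mathcal E_1$, we have $\|\widetilde\x_i-\x_i\|_\infty\le2\kappa^{1/16}$ and $w_{it}\in[1,3]$, and the value of the layer at $\x_i$ is
\[
\big(\kappa(\widetilde\x_i+2\cdot\bm1),\ \sigma(w_{i1}+\eta\zeta_{i1}),\ldots,\sigma(w_{i,3r}+\eta\zeta_{i,3r}),\ 0,\ldots,0\big).
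\]
\end{Lemma}

\begin{proof}
\textit{Step 1: the first layer.} Let $\bm e_j$ be the $j$-th unit vector. For $j\le d$, require neuron $j$ to have pre-activation $\kappa\sqrt{H/2}\,(\bm c_j^T\x+t_j)$ with $\|\bm c_j-\bm e_j\|_1\le1/(4d)$ and $t_j\in[4,5]$. This has probability at least $m^{-C}$, and makes these neurons positive on $[-3,3]^d$. Require every other pre-activation to be negative on that cube; each does so with probability at least $c$.

Given such a first layer, a pre-activation in layer 2 has the form
\begin{equation}\label{Eq:layer2}
Z(\x)=\omega_0+\kappa\,\bm\omega^T\x,\qquad \x\in[-3,3]^d .
\end{equation}
The vector $(\omega_0,\bm\omega)$ is the image of a standard normal vector under a matrix within $1/2$ of the identity in operator norm. In particular, its density is at least $c$ on $[-1,1]^{d+1}$.

\textit{Step 2: the wide layers.} Add the points $\bm a_0=2\cdot\bm1$ and $\bm a_j=\bm a_0+\bm e_j$, $j\le d$, to the design, and call the resulting set $\mathcal S$. It has at most $2m$ points and is still $m^{-3}$-separated. The functional
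\[
\mathcal R_iZ=Z(\x_i)-Z(\bm a_0)-\sum_{j=1}^d(x_{ij}-2)\{Z(\bm a_j)-Z(\bm a_0)\}
\]
has bounded coefficients and vanishes on affine functions.

Given the earlier layers, the pre-activations in layer $l$ are i.i.d.\ centered Gaussian vectors indexed by $\mathcal S$. Let $Z$ be one of them and $\Sigma_l$ its covariance. We claim that, with probability at least $2^{-k}$, the following hold for $2\le l\le k+2$:
\begin{itemize}
\item[(i)] $1\le\mathrm{Var}\,Z(\bm a_0)\le C$, and $\mathrm{Var}\{Z(\z)-Z(\bm a_0)\}\le C\kappa^2$ for $\z\in\mathcal S$;
\item[(ii)] $\mathrm{Var}(\mathcal R_iZ)\le C\kappa^{9/4}$ for $i\le m$;
\item[(iii)] $\Sigma_l\succeq c\,\Sigma_2$;
\item[(iv)] $\Sigma_l\succeq c\,\kappa^3m^{-13}I$ if $l\ge3$.
\end{itemize}
The lower bound in (i) always holds because of the intercept. For $l=2$, the other claims follow from (\ref{Eq:layer2}). Suppose that they hold for some $l\le k+1$. We have
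\[
\Sigma_{l+1}=\bm1\bm1^T+\frac2{H_l}\sum_{j=1}^{H_l}\sigma(Z_j)\sigma(Z_j)^T ,
\]
where the $Z_j$ are the pre-activations of layer $l$. Since $\sigma(t)=(t+|t|)/2$ and $Z$ is symmetric, the conditional mean of this matrix is
\begin{equation}\label{Eq:mean}
\overline\Sigma=\bm1\bm1^T+2\E\,\sigma(Z)\sigma(Z)^T=\bm1\bm1^T+\tfrac12\Sigma_l+\tfrac12\E\,|Z||Z|^T .
\end{equation}
We check (i) to (iv) for $\overline\Sigma$. Property (i) holds because $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

For (ii), write $\sigma(Z(\z))=1\{Z(\bm a_0)>0\}Z(\z)+\varrho(\z)$ and $\Delta=Z(\z)-Z(\bm a_0)$. The remainder $\varrho(\z)$ vanishes unless the two signs differ. In that case, both $|\varrho(\z)|$ and $|Z(\bm a_0)|$ are at most $|\Delta|$. So $\varrho(\z)^2\le|\Delta|^{9/4}|Z(\bm a_0)|^{-1/4}$, and by (i),
\[
\E\varrho(\z)^2\le\big(\E|\Delta|^{9/2}\big)^{1/2}\big(\E|Z(\bm a_0)|^{-1/2}\big)^{1/2}\le C\kappa^{9/4}.
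\]
Hence $\E(\mathcal R_i\sigma(Z))^2\le2\E(\mathcal R_iZ)^2+C\kappa^{9/4}\le C\kappa^{9/4}$.

Property (iii) follows from $\overline\Sigma\succeq\Sigma_l/2$, and so does (iv) when $l\ge3$. It remains to prove (iv) for $\overline\Sigma$ when $l=2$. Let $(\alpha_{\z})$ be a unit vector, and pick $\z_*$ with $\alpha_{\z_*}^2\ge1/(2m)$. Put $t=m^{-4}/4$. For each $\z\ne\z_*$, the set $\{\bm\omega:|\bm\omega^T(\z-\z_*)|<t\}$ occupies at most a fraction $tm^3$ of $[-1,1]^d$. So at least half of this cube avoids all these sets. For such $\bm\omega$, consider the function
\[
\omega_0\mapsto\sum_{\z}\alpha_{\z}|\omega_0+\kappa\bm\omega^T\z|
\]
on the interval $|\omega_0+\kappa\bm\omega^T\z_*|\le\kappa t$, which lies in $[-1,1]$. Every term is affine there except the one for $\z_*$. The squared $L_2[-a,a]$ distance from $|\cdot|$ to the affine functions is $a^3/6$. By the density bound in Step 1,
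\[
\E\Big(\sum_{\z}\alpha_{\z}|Z(\z)|\Big)^2\ge c\,\alpha_{\z_*}^2(\kappa t)^3\ge c\,\kappa^3m^{-13}.
\]
With (\ref{Eq:mean}), this gives (iv).

Finally, $\E\|\Sigma_{l+1}-\overline\Sigma\|_F^2\le Cm^2/D\le Cm^{-1}(\kappa^3m^{-13})^2$. By Markov's inequality and (iv), we have $\overline\Sigma/2\preceq\Sigma_{l+1}\preceq2\overline\Sigma$ with conditional probability at least $1/2$. On this event, $\Sigma_{l+1}$ inherits (i) to (iv). The constants stay bounded because $k\le A$, and the claim is proved.

\textit{Step 3: layer $k+2$.} Condition on the preceding events. The neurons of this layer are independent, and we give them three roles.

For $j\le d$, neuron $j$ transmits the $j$-th coordinate. The vector
\[
\Big(Z(\bm a_0),\ \frac{Z(\bm a_1)-Z(\bm a_0)}\kappa,\ldots,\frac{Z(\bm a_d)-Z(\bm a_0)}\kappa\Big)
\]
has covariance between $cI$ and $CI$, by (i), (iii) and (\ref{Eq:layer2}). It is therefore within $\kappa^2$ of $(4\kappa,\bm e_j)$ in every coordinate with probability at least $c\kappa^{2d+2}$. By (ii), the probability that $\max_i|\mathcal R_iZ|>\kappa^{17/16}$ is at most $2m\exp(-c\kappa^{-1/8})$, which is of smaller order. So with probability at least $m^{-C}$, we have $|Z(\x_i)-\kappa(x_{ij}+2)|\le2\kappa^{17/16}$ for all $i$. We define $\widetilde x_{ij}$ by $Z(\x_i)=\kappa(\widetilde x_{ij}+2)$; this value is positive.

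The next $3r$ neurons supply the noise. By (iv), $\Sigma_{k+2}\succeq\eta^2I$. We may thus realize each of them as $Z=Z^0+\eta\zeta$, with $\zeta$ a standard normal vector independent of everything else and $Z^0\sim N(0,\Sigma_{k+2}-\eta^2I)$. By (i), $Z^0(\bm a_0)\in[3/2,5/2]$ with probability at least $c$. Also, $\max_i|Z^0(\x_i)-Z^0(\bm a_0)|\le1/2$ with probability tending to one. So with probability at least $c$, all the values $w_{it}=Z^0(\x_i)$ lie in $[1,3]$.

By the same reasoning, each remaining neuron is negative at all $\x_i$ with probability at least $c$. Let $\mathcal E_1$ be the intersection of all the events above. It does not involve the variables $\zeta_{it}$, and its probability is at least $m^{-C}e^{-CH}\ge e^{-C'H}$.
\end{proof}

Next, we show that the later layers can imitate a given small network. Let $\mathcal V=[0,4]^{d+3r}$. For $\bm v\in\mathcal V$, let $\widetilde F(\bm v)$ be the output of the random network when layer $k+2$ has the value $(\bm v,0,\ldots,0)$.

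\begin{Lemma}\label{Lem:head}
Let $F\ge-2M$ be a ReLU network on $\mathcal V$ with at most $C_1$ hidden layers of widths at most $H$. Suppose that it has $W_F$ parameters, zeros included, all bounded by $m^{C_1}$. There is a constant $C_2$ such that, for every fixed $c_1>0$, the following event $\mathcal E_2$ has probability at least $\exp\{-C\log m\,(W_F+HL\,m^{C/L})\}$:
\begin{itemize}
\item $|\widetilde F-F|\le m^{-c_1}$ on $\mathcal V$;
\item $\widetilde F$ is $m^{C_2}$-Lipschitz and has at most $m^{C_2}$ affine pieces on each segment in $\mathcal V$.
\end{itemize}
The constant $C$ may depend on $c_1$, but $C_2$ does not.
\end{Lemma}

\begin{proof}
Replace the output of $F$ by one hidden neuron that computes $F+2M\ge0$. Let $L_1\le C_1+1$ be the resulting number of hidden layers. Choose $B=m^C$ bounding all parameters and all activations on $\mathcal V$, and put $\lambda=1/(Bm^2)$. Multiply all weights by $\lambda$, and the intercepts of the $l$-th layer by $\lambda^l$. By homogeneity, the activations of that layer are multiplied by $\lambda^l$. All parameters and hidden activations are now at most $m^{-2}$ in absolute value.

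Assign this scaled network to fixed neurons in the $L_1$ layers after layer $k+2$, and call these neurons live. Require each of their intercepts, and each weight between live neurons or from the $d+3r$ inputs, to be within $\tau'$ of its target. Here $\tau'$ is a small negative power of $m$. Each requirement has probability at least $c\tau'$.

For every other neuron in these layers, require its intercept to be at most $-1$. Also require $a\sum|W|\le1$, where the sum is over its weights from live neurons or inputs, with $a=4$ in the first layer and $a=2m^{-2}$ afterwards. Since $d+3r=O(\log m)$ and $m^{1/A}\le H\le m$, we have $\E(a\sum|W|)\le1/2$. So each such neuron meets its requirements with probability at least $c$. By induction over the $L_1$ layers, these neurons vanish on $\mathcal V$, and the live activations are within $\tau'm^C\le m^{-2}$ of their targets. The weights leaving a vanishing neuron are unrestricted.

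There remain $L_2\ge L/2$ affine maps, including the output map. Put $\Gamma=\lambda^{-L_1/L_2}$, so that $1\le\Gamma\le m^{C/L}$. Keep one live neuron in each remaining layer. Require the weights along this path to lie in $[\Gamma,\Gamma+\tau']$, its hidden intercepts in $[0,\tau']$, and the output intercept in $[-2M,-2M+\tau']$. Each step has probability at least $c\tau'^2\exp(-H\Gamma^2)$. Require every other neuron to have a negative intercept and a negative weight from the preceding live neuron. This has probability $1/4$ per neuron and makes it vanish.

On non-negative inputs, the path is an affine map with slope $\lambda^{-L_1}(1+O(L\tau'))$ and intercept $-2M+O(L\tau'\lambda^{-L_1})$. Since $L\le m$, we obtain $|\widetilde F-F|\le\tau'm^C$, which is at most $m^{-c_1}$ for a suitable $\tau'$. Only $L_1$ layers act non-linearly, so $\widetilde F$ has at most $(m+1)^{L_1}$ pieces on a segment. Its Lipschitz constant is at most $2\lambda^{-L_1}m^{L_1}$. Multiplying the probabilities of these independent requirements gives the stated bound.
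\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Lemma \ref{Lem:main}}}]
\textit{Step 1: a network that performs rejection sampling.} Let $\tri(t)=2\,\mathrm{dist}(t,\mathbb Z)$ and $J=\lceil H^{1/3}\rceil$. On $[0,1]$, the map $u\mapsto\tri(Ju/2)$ is computed by one layer of $J$ neurons. Moreover, $\tri(J\,\tri(t)/2)=\tri(Jt)$; compare \cite{telgarsky2016}. So $j$ such layers compute $w\mapsto\tri(Rw)$ on $[0,4]$, with $R=J^j/8$. Take the least $j$ for which $R\eta\ge m$. Then $j\le C$ and $R\le m^C$.

Write the input of $F$ as $(\kappa(\widetilde\x+2\cdot\bm1),w_1,\ldots,w_{3r})$, and put $U_t=\tri(Rw_t)$. Define
\[
s(\x,y)=\min\big\{1,\max\{1/m,\ g(\x,y)/\sqrt K\}\big\}.
\]
For $t\le r$, define a proposal, a score and an acceptance variable by
\[
V_t=M(4U_{3t}-2),\qquad S_t=s(\widetilde\x,V_t)-\max(U_{3t-2},U_{3t-1}),\qquad \chi_t=\min\{1,m^2\sigma(S_t)\}.
\]
Finally, let
\[
F=-2M+\sum_{t=1}^r\sigma\Big(V_t+2M-4M\Big(1-\chi_t+\sum_{t'<t}\chi_{t'}\Big)\Big).
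\]
The sets $\mathcal B_t=\{S_t\ge m^{-2},\ S_{t'}\le0\text{ for }t'<t\}$ are disjoint, and $F=V_t$ on $\mathcal B_t$.

The function $F$ is a ReLU network of bounded depth with parameters bounded by $m^C$. Its widths are at most $Cr\max(N,J)\le H$, and $W_F\le C(N^2\log^2m+H)$. We apply Lemma \ref{Lem:head} to it, with a precision $\tau=m^{-c_1}$ fixed in Step 3.

Work on $\mathcal E=\mathcal E_1\cap\mathcal E_2$, and condition on everything except the $\zeta_{it}$. The output at $\x_i$ is then a function of $\bm\zeta_i=(\zeta_{i1},\ldots,\zeta_{i,3r})$ alone. Hence the $m$ outputs are conditionally independent. Call their conditional laws $Q_1,\ldots,Q_m$.

Fix $i$, and drop it from the notation for $\bm\zeta_i$. Let $\Psi(\bm\zeta)$ be the actual output at $\x_i$, and let $\Psi^0(\bm\zeta)$ be the value of $F$ at the same input. For $\bm\zeta\in[-m,m]^{3r}$ this input lies in $\mathcal V$, so $|\Psi-\Psi^0|\le\tau$.

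\textit{Step 2: the law of $\Psi^0$.} As a function of $\zeta_t$, the variable $U_t=\tri(Rw_{it}+R\eta\zeta_t)$ has period $\varpi=1/(R\eta)\le1/m$. Average the standard normal density over each interval $[j\varpi,(j+1)\varpi)$, discard the intervals not contained in $[-m,m]$, and normalize. The resulting law $\nu$ has density at most 1 and is within $C/m$ of $N(0,1)$ in $\TV$. Replacing the law of $\bm\zeta$ by $\nu^{\otimes3r}$ therefore changes the law of $\Psi$ by at most $Cr/m$. Under $\nu^{\otimes 3r}$, the $U_t$ are exactly i.i.d.\ uniform on $[0,1]$.

Let $\Delta_i$ be the $L_2[-2M,2M]$ distance between $\sqrt K s(\widetilde\x_i,\cdot)$ and $\sqrt{p(\cdot|\x_i)}$. Truncation to $[\sqrt K/m,\sqrt K]$ is 1-Lipschitz and moves $\sqrt p$ by at most $\sqrt K/m$. With (\ref{Eq:kappa}), this gives $\Delta_i^2\le2e_g(\x_i)+Cm^{-2}$. We will show that
\begin{equation}\label{Eq:hell}
\dH^2(Q_i,P_{\x_i})\le8\Delta_i^2+Cr/m .
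\end{equation}
This is trivial if $\Delta_i>1/2$, so assume $\Delta_i\le1/2$.

Let $P^s$ be the law on $[-2M,2M]$ with density proportional to $s^2(\widetilde\x_i,\cdot)$. Normalizing a vector at most doubles its distance from a unit vector, so $\dH(P^s,P_{\x_i})\le2\Delta_i$. Under $\nu^{\otimes3r}$,
\[
\PP(S_t>0)=\frac1{4M}\int_{-2M}^{2M}s^2(\widetilde\x_i,y)\,dy\ge\frac1{16MK},
\]
and $V_t$ has law $P^s$ given $S_t>0$. The probability that no score is positive is at most $1/m$. The probability that some score lies in $(0,m^{-2})$ is at most $2rm^{-2}\le1/m$. Thus $\bigcup_t\mathcal B_t$ has probability at least $1-2/m$, and the law of $\Psi^0$ is within $2/m$ of $P^s$ in $\TV$.

\textit{Step 3: from $\Psi^0$ to $\Psi$.} Uniform closeness alone does not control total variation, so we also use the bound on the number of pieces. Fix $t$ and all coordinates of $\bm\zeta$ except $\zeta_{3t}$. Partition $[-m,m]$ into intervals on which $\Psi$ and $V_t$ are affine, and on which the density of $\nu$ and the indicator of $\mathcal B_t$ are constant. At most $m^{C_3}$ intervals are needed. By Lemma \ref{Lem:head}, $C_3$ does not depend on $\tau$.

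Consider such an interval of length $\ell$ inside $\mathcal B_t$. There, $\Psi^0=V_t$ has slope of absolute value at least 1. Its image has length at least $\ell$, and the endpoints of the image under $\Psi$ are within $\tau$ of those under $\Psi^0$. The images of the uniform law under the two maps therefore differ by at most $4\tau/\ell$ in $\TV$. The interval has $\nu$-mass at most $\ell$, so it contributes at most $4\tau$.

We sum over the intervals, integrate over the other coordinates and sum over $t$. Under $\nu^{\otimes3r}$, the laws of $\Psi$ and $\Psi^0$ then differ by at most $2/m+4r\tau m^{C_3}$. Take $\tau=m^{-C_3-1}$. With Step 2, we get $\TV(Q_i,P^s)\le Cr/m$, and (\ref{Eq:hell}) follows from the triangle inequality for $\dH$.

\textit{Step 4: a lower bound on $Q_i$.} Return to the normal law of $\bm\zeta$. Consider the event that $U_1,U_2\le1/(2m)$ and $|\zeta_t|\le m$ for all $t\ne3$. It does not involve $\zeta_3$, and has probability at least $cm^{-2}$. On this event $S_1\ge1/(2m)$, so $\Psi^0=V_1$ for every $\zeta_3\in[0,1]$.

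As $\zeta_3$ runs through $[0,1]$, the proposal $V_1$ covers $[-2M,2M]$. By continuity, $\Psi$ covers $[-M,M]$. Since $\Psi$ is $m^{C_2}$-Lipschitz, the preimage in $[0,1]$ of a Borel set $E\subset[-M,M]$ has Lebesgue measure at least $m^{-C_2}|E|$. Hence $Q_i(E)\ge m^{-C}|E|$, and A1 gives $dP_{\x_i}/dQ_i\le m^C$.

\textit{Step 5: conclusion.} By Lemma 5 of \cite{birge1998},
\[
\KL(P\|Q)\le\big(2+\log\|dP/dQ\|_\infty\big)\,\dH^2(P,Q).
\]
With (\ref{Eq:hell}) and Step 4, this gives $\KL(P_{\x_i}\|Q_i)\le C\log m\,\{e_g(\x_i)+r/m\}$ on $\mathcal E$. As measures, $Q_{\mathbf x}\ge\PP(\mathcal E)\,\E(\bigotimes_iQ_i\,|\,\mathcal E)$. By convexity of $\KL$,
\[
\KL\Big(\bigotimes_iP_{\x_i}\,\Big\|\,Q_{\mathbf x}\Big)\le\log\frac1{\PP(\mathcal E)}+C\log m\Big\{\sum_ie_g(\x_i)+r\Big\}.
\]
The events $\mathcal E_1$ and $\mathcal E_2$ concern different layers and are independent. Lemmas \ref{Lem:wide} and \ref{Lem:head} bound the first term by $C\log m\,(N^2\log^2m+HL\,m^{C/L})$, which completes the proof.
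\end{proof}

\begin{thebibliography}{99}
\bibitem[Agrawal et al.(2020)]{agrawal2020} Agrawal, D., Papamarkou, T., and Hinkle, J. (2020). Wide neural networks with bottlenecks are deep Gaussian processes. \textit{Journal of Machine Learning Research}, 21.

\bibitem[Barron(1987)]{barron1987} Barron, A. R. (1987). Are Bayes rules consistent in information? In \textit{Open Problems in Communication and Computation}. Springer.

\bibitem[Barron(1993)]{barron1993} Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \textit{IEEE Transactions on Information Theory}, 39.

\bibitem[Belkin et al.(2019)]{belkin2019} Belkin, M., Rakhlin, A., and Tsybakov, A. B. (2019). Does data interpolation contradict statistical optimality? In \textit{AISTATS}.

\bibitem[Birg\'e and Massart(1998)]{birge1998} Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \textit{Bernoulli}, 4.

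\bibitem[Buzaglo et al.(2024)]{buzaglo2024} Buzaglo, G., Harel, I., Nacson, M. S., Brutzkus, A., Srebro, N., and Soudry, D. (2024). How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. In \textit{ICML}.

\bibitem[Chiang et al.(2023)]{chiang2023} Chiang, P., Ni, R., Miller, D. Y., Bansal, A., Geiping, J., Goldblum, M., and Goldstein, T. (2023). Loss landscapes are all you need: neural network generalization can be explained without the implicit bias of gradient descent. In \textit{ICLR}.

\bibitem[Fan and Gu(2024)]{fan2024} Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \textit{Journal of the American Statistical Association}, 119. arXiv:2210.02002.

\bibitem[Farrell et al.(2021)]{farrell2021deep} Farrell, M. H., Liang, T., and Misra, S. (2021). Deep neural networks for estimation and inference. \textit{Econometrica}, 89.

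\bibitem[Finocchio and Schmidt-Hieber(2023)]{finocchio2023} Finocchio, G. and Schmidt-Hieber, J. (2023). Posterior contraction for deep Gaussian process priors. \textit{Journal of Machine Learning Research}, 24.

\bibitem[Haas et al.(2023)]{haas2023} Haas, M., Holzm\"uller, D., von Luxburg, U., and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In \textit{NeurIPS}.

\bibitem[Harel et al.(2024)]{harel2024} Harel, I., Hoza, W. M., Vardi, G., Evron, I., Srebro, N., and Soudry, D. (2024). Provable tempered overfitting of minimal nets and typical nets. In \textit{NeurIPS}. arXiv:2410.19092.

\bibitem[He et al.(2015)]{he2015} He, K., Zhang, X., Ren, S., and Sun, J. (2015). Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. In \textit{ICCV}.

\bibitem[Kohler and Langer(2021)]{kohler2021} Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \textit{Annals of Statistics}, 49.

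\bibitem[Lin et al.(2023)]{lin2023} Lin, S.-B., Sun, X., and Wang, D. (2023). Distributed uncertainty quantification of kernel interpolation on spheres. arXiv:2310.16384.

\bibitem[Madhow and Wang(2026)]{madhow2026} Madhow, S. and Wang, Y.-X. (2026). ``Deep lifts'': neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009.

\bibitem[Manoj and Srebro(2023)]{manoj2023} Manoj, N. S. and Srebro, N. (2023). Shortest program interpolation learning. In \textit{COLT}.

\bibitem[Matthews et al.(2018)]{matthews2018} Matthews, A. G. de G., Hron, J., Rowland, M., Turner, R. E., and Ghahramani, Z. (2018). Gaussian process behaviour in wide deep neural networks. In \textit{ICLR}.

\bibitem[Meng and Li(2025)]{meng2025} Meng, X. and Li, Y. (2025). Inference for deep neural network estimators in generalized nonparametric models. arXiv:2504.09347.

\bibitem[M\"ucke et al.(2022)]{mucke2022} M\"ucke, N., Reiss, E., Rungenhagen, J., and Klein, M. (2022). Data splitting improves statistical performance in overparametrized regimes. In \textit{AISTATS}. arXiv:2110.10956.

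\bibitem[Nakkiran and Bansal(2020)]{nakkiran2020} Nakkiran, P. and Bansal, Y. (2020). Distributional generalization: a new kind of generalization. arXiv:2009.08092.

\bibitem[Politis(2024)]{politis2024} Politis, D. N. (2024). Scalable subsampling: computation, aggregation and inference. \textit{Biometrika}, 111.

\bibitem[Schmidt-Hieber(2020)]{schmidt2020} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \textit{Annals of Statistics}, 48.

\bibitem[Stone(1982)]{stone1982} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Annals of Statistics}, 10.

\bibitem[Telgarsky(2016)]{telgarsky2016} Telgarsky, M. (2016). Benefits of depth in neural networks. In \textit{COLT}.

\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

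\bibitem[Valle-P\'erez et al.(2019)]{valle2019} Valle-P\'erez, G., Camargo, C. Q., and Louis, A. A. (2019). Deep learning generalizes because the parameter-function map is biased towards simple functions. In \textit{ICLR}.

\bibitem[Wu and Politis(2024)]{wu2024} Wu, K. and Politis, D. N. (2024). Scalable subsampling inference for deep neural networks. arXiv:2405.08276.

\bibitem[Yang and Barron(1999)]{yang1999} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \textit{Annals of Statistics}, 27.
\end{thebibliography}
\end{document}
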